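# Why Relational Graph Convolutional Networks Do Not Learn Sound Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Morris et al. (2024) observed that relational graph convolutional networks (R-GCNs) trained on data generated by Datalog rules can be almost perfectly accurate and yet have no sound rule. We prove that training forces such a failure, even on noiseless and unlimited data. We consider random knowledge graphs with many relations, labelled by a tree-like program that the network can represent exactly. Once gradient flow with weight decay has made the objective small, a two-layer R-GCN soon loses all its sound rules and never regains one, except possibly rules that require a self-loop on the entity being classified. This holds for every width and every initialisation, including one that is equivalent to the program. We also prove a finite-time version without weight decay, and extend both results to every depth for data of fixed degree. Finally, at every depth, sufficiently wide minimisers of the objective have no sound acyclic rule. All these results have one cause: sums over neighbours take over the role of the biases, so the network learns to count edges as negative evidence.

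## 1 Introduction

Graph neural networks (GNNs) such as R-GCN (Schlichtkrull et al. 2018) are a standard tool for completing knowledge graphs (KGs). One way to justify their predictions is to exhibit a *sound* Datalog rule, that is, a rule whose consequences the network predicts on every dataset. GNNs with non-negative weights and max or sum aggregation have equivalent Datalog programs (Tena Cucala et al. 2022; 2023). Later work has treated scoring functions (Morris, Tena Cucala, and Cuenca Grau 2025), mean aggregation (Morris and Horrocks 2025), preservation theorems (Wałęga and Cuenca Grau 2026), and verification (Benedikt et al. 2024). These results concern what a given network expresses, and leave open which networks training produces.

Morris et al. (2024) studied that question experimentally. They gave a test certifying that an output channel has no sound rule, and every channel of every R-GCN that they trained without weight restrictions met it. This happened even on data generated by rules with one body atom, at accuracies above 99%. Experiments alone cannot tell whether more data, wider networks, or better optimisation would remove the problem.

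The theory of GNN extrapolation does not settle this either. Yehudai et al. (2021) show that *some* global minima fail on neighbourhoods absent from the training distribution, and analyse training for a linear one-layer model. Xu et al. (2021) study extrapolation in the kernel regime. The closest result is due to Bechler-Speicher et al. (2024), who prove that a linear one-layer GNN without biases, trained on regular graphs, uses the edges even if the labels do not depend on them. On the positive side, Nerem et al. (2025) and Wittig et al. (2026) obtain extrapolation guarantees for other aggregation functions, using specially chosen training sets and regularisers.

**Our Contribution.** We prove that accurately trained R-GCNs lack sound rules. Our networks are nonlinear, have arbitrary width, and have all their layers trained with the cross-entropy loss. The data can be a finite random KG, or an infinite sample in which every possible neighbourhood occurs. When the number of relations is large, Theorem 11 establishes the following.

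- Gradient flow with weight decay, from any initialisation, either never makes the objective small or permanently loses every sound acyclic rule. Started from a network equivalent to the target program, it keeps its accuracy and loses the program.
- Without weight decay, gradient flow started from zero biases and the best constant prediction never has both a small loss and a sound acyclic rule, for a time polynomial in the number of relations.
- Accurate networks that nearly minimise the regularised objective have no sound acyclic rule.

The first two statements hold for two layers, the depth used by Morris et al. (2024), and for every depth on infinite samples of fixed degree. The third holds for every depth. The excluded rules may be arbitrarily long and may contain inequalities. For two layers and the infinite sample, we also exclude all cyclic rules up to any given size.

The proofs rest on two theorems that hold for arbitrary labels on any graph satisfying a spectral condition (Theorems 7 and 9). Both say that training makes the biases negligible. A network with negligible biases can reject an entity that has no unary facts only by counting its edges against it, and adding more such edges then overturns any prediction.

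## 2 Background

**Datalog.** The signature has unary predicates $U_1,\dots,U_\delta$ and a binary predicate $R^c$ for each colour $c$ in a set of $K$ colours. A dataset is a finite set of facts. A rule has a conjunction of atoms and inequalities as its body, and a unary atom as its head. Each variable must occur in a body atom, and each inequality must relate two different terms. For a rule or program $\alpha$, we write $T_\alpha(D)$ for the facts obtained by applying $\alpha$ once to $D$.

**Graphs.** We use the canonical encoding (Tena Cucala et al. 2023), and identify a dataset with a graph whose vertices are its constants. The vector $\mathbf x(v)\in\{0,1\}^\delta$ records the unary facts of $v$, and $v$ is *blank* if $\mathbf x(v)=\mathbf 0$. If $R^c(v,u)$ is a fact, then $u$ is a $c$-successor of $v$. For a function $\varphi$ on vertices, $S_c\varphi(v)$ is the sum of $\varphi$ over the $c$-successors of $v$.

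**Graph Neural Networks.** Following Morris et al. (2024), we consider R-GCNs with biases and with normalisation constants equal to 1. A network $\theta$ with $L\ge2$ layers computes $\mathbf h_0=\mathbf x$ and

$$\mathbf f_\ell=\mathbf b_\ell+\mathbf A_\ell\mathbf h_{\ell-1}+\sum_c\mathbf B^c_\ell S_c\mathbf h_{\ell-1}\quad(1\le\ell\le L),\qquad \mathbf h_\ell=\mathrm{ReLU}(\mathbf f_\ell)\quad(\ell<L).$$

Vector components are called *channels*. The hidden widths are arbitrary, and the output $\mathbf f=\mathbf f_L$ has $\delta$ channels. We write $|\cdot|$ for the Euclidean norm of all entries of a vector, a matrix, or a tuple of these, and $\mathbf b$ for the tuple of all biases.

**Soundness.** Given a threshold $\tau\in\mathbb R$, the network predicts $U_p(v)$ if $\mathbf f(v)[p]\ge\tau$. This is the same as thresholding a sigmoid output. A rule $r$ is *sound* if, on every dataset $D$, the network predicts all facts in $T_r(D)$. A program $\mathcal P$ is *equivalent* to the network if the predicted facts are always exactly $T_{\mathcal P}(D)$. Our claims of equivalence and accuracy use $\tau=0$. Our claims of unsoundness hold for every $\tau$.

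**Training Data.** A *source* is a probability distribution over entities, of one of three kinds.

- A *finite source* is a finite graph, with the uniform distribution on its vertices.
- In the *Poisson source*, an entity is a random rooted tree, and its successors are the subtrees at the children of the root. Every vertex has each unary predicate with probability $q\in(0,1)$, and has a Poisson number of children of each colour, with mean $\mu>0$. All choices are independent.
- The *fixed-degree source* is defined in the same way, but with exactly $\mu\geq 1$ children of each colour.

The last two, the *tree sources*, model unlimited training data. Expectation over the source is written $\mathbb E$. We put $\|\varphi\|=(\mathbb E|\varphi|^2)^{1/2}$, and write $\|\varphi\|_k$ for the $L^k$ norm of a scalar function.

Each entity has labels $\mathbf y(v)\in\{-1,1\}^\delta$ and weights $\boldsymbol\omega(v)\in[0,1]^\delta$. The *loss*, and the *objective* with weight decay $\lambda\in[0,1]$, are

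$$\mathcal L(\theta)=\mathbb E\sum_{p}\boldsymbol\omega[p]\ln\bigl(1+e^{-\mathbf y[p]\mathbf f[p]}\bigr),\qquad J(\theta)=\mathcal L(\theta)+\tfrac\lambda2|\theta|^2 .$$

The derivative $\mathbf e(v)$ of the loss of $v$ with respect to $\mathbf f(v)$ has norm at most $\sqrt\delta$. Hence $\mathcal L$ is $\sqrt\delta$-Lipschitz in $\mathbf f$ for the norm $\|\cdot\|$. Let $\mathcal L_0\le\delta$ be the infimum of the loss over constant outputs.

**Gradient Flow.** A *gradient* of $\mathcal L$ is any vector returned by backpropagation, with any choice of $\mathrm{ReLU}'(0)\in[0,1]$. Formally, for $\ell<L$, choose measurable diagonal matrices $\sigma_\ell(v)$ whose entries lie in $[0,1]$, equal 1 where $\mathbf f_\ell(v)$ is positive, and equal 0 where it is negative. Define linear functionals

$$\Phi_L(\varphi)=\mathbb E\langle\mathbf e,\varphi\rangle,\qquad \Phi_{\ell-1}(\varphi)=\Phi_\ell\Bigl(\mathbf A_\ell\sigma_{\ell-1}\varphi+\sum_c\mathbf B^c_\ell S_c(\sigma_{\ell-1}\varphi)\Bigr).$$

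The gradient $g$ is the vector whose inner product with each parameter direction $(\hat{\mathbf A},\hat{\mathbf B},\hat{\mathbf b})$ is

$$\sum_\ell\Phi_\ell\Bigl(\hat{\mathbf b}_\ell+\hat{\mathbf A}_\ell\mathbf h_{\ell-1}+\sum_c\hat{\mathbf B}^c_\ell S_c\mathbf h_{\ell-1}\Bigr).\tag{1}$$

A *gradient flow* is a locally absolutely continuous curve such that, at almost every time, $\dot\theta=-g-\lambda\theta$ for some gradient $g$. A network is *stationary* if the constant curve at it is a gradient flow. Every gradient flow satisfies

$$J(\theta(t_0))-J(\theta(t_1))=\int_{t_0}^{t_1}|\dot\theta|^2\,dt.\tag{2}$$

This is the usual nonsmooth chain rule (cf. Bolte and Pauwels 2021). To see it, note that an absolutely continuous function has derivative zero almost everywhere on its zero set, and that there are countably many neighbourhoods of depth $L$. At almost every time, backpropagation therefore gives the derivative of the loss of every entity, for all choices of $\sigma_\ell$. We may differentiate under $\mathbb E$, since the local Lipschitz constant of $\mathbf f(v)$ in $\theta$ is bounded by a multiple of the number of walks of length at most $L$ from $v$, and this number has finite moments.

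## 3 The Biases of a Trained GNN

In this section, we first show that a network with small biases cannot both reject a blank entity and have sound rules. We then show that training makes the biases small. The labels and weights are arbitrary throughout. The letter $C$ denotes constants that depend only on $L$ and $\delta$, and may change from line to line.

### 3.1 Small Biases Exclude Sound Rules

Consider the rule $U_1(x)\to U_2(x)$, which is captured by the score $2\mathbf x(v)[1]-1$. If almost all entities have about $d$ successors, then the score $2\mathbf x(v)[1]-\deg(v)/d$ is almost as accurate and needs no bias. However, it withdraws every prediction once $\deg(v)>2d$. The next lemma shows that this behaviour is general.

**Definition 1.** A rule is *feedback-free* if the binary atoms of its body form no directed cycle of length less than $L$ through the term in its head. The *bias size* of a network is $\beta(\theta)=L\max(1,|\theta|)^{L-1}|\mathbf b|$.

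All acyclic rules are feedback-free. For $L=2$, a rule with head $U_p(x)$ is feedback-free unless its body contains an atom $R^c(x,x)$. A rule that is not feedback-free never applies in a tree.

Like Morris et al. (2024), we refute a rule by attaching many copies of a fixed structure to its body. Here the structure is the entire neighbourhood of a rejected entity.

**Lemma 2.** *If a blank entity $v$ has $\mathbf f(v)[p]<-\beta(\theta)$, then no feedback-free rule with head predicate $U_p$ is sound for $\theta$.*

*Proof.* For $\mathbf z=(\mathbf z_1,\dots,\mathbf z_L)$, let $F_1(\mathbf z)=\mathbf z_1$ and $F_\ell(\mathbf z)=\mathbf z_\ell+\mathbf A_\ell\mathrm{ReLU}(F_{\ell-1}(\mathbf z))$. The map $F=F_L$ is continuous and positively homogeneous, and $|F(\mathbf z+\mathbf b)-F(\mathbf z)|\le\beta(\theta)$. Let $\mathbf z_\ell(u)=\sum_c\mathbf B_\ell^cS_c\mathbf h_{\ell-1}(u)$ be the message received by a vertex $u$ in layer $\ell$. Then

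$$\mathbf f(u)=F\bigl(\mathbf b+(\mathbf A_1\mathbf x(u),\mathbf 0,\dots,\mathbf 0)+\mathbf z(u)\bigr).\tag{3}$$

As $v$ is blank, $F(\mathbf z(v))[p]<0$.

Let $r$ be feedback-free. Ground it by mapping its variables to distinct fresh constants, and let $D_0$ be the resulting body facts and $U_p(a)$ the resulting head. Let $G$ be the graph containing $v$, cut at depth $L$ in the case of a tree source. Obtain $D_k$ from $D_0$ by adding $k$ disjoint fresh copies of $G$, together with a fact $R^c(a,u')$ for each copy $u'$ of each $c$-successor of $v$. Clearly $U_p(a)\in T_r(D_k)$.

No edge leaves a copy of $G$, so the new successors contribute exactly $k\,\mathbf z(v)$ to $\mathbf z(a)$. Now let $u$ be a successor of $a$ in $D_0$. The vectors $\mathbf h_0(u),\dots,\mathbf h_{L-1}(u)$ can depend on the edges leaving $a$ only if $a$ is reachable from $u$ in at most $L-2$ steps. This is impossible, since $r$ is feedback-free. Hence $\mathbf z(a)-k\,\mathbf z(v)$ does not depend on $k$.

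By (3), $\mathbf f(a)/k\to F(\mathbf z(v))$ as $k\to\infty$. Thus $\mathbf f(a)[p]\to-\infty$, and $U_p(a)$ is not predicted on $D_k$ for large $k$. ∎

### 3.2 Mixing Sources

We next describe the data on which edges can replace biases. Suppose that each of the $K$ relations contributes one successor on average. Giving each edge the weight $1/K$ then produces a total close to 1, using parameters of norm only $1/\sqrt K$. The following definition captures what is needed for this to work in hidden layers, whose features depend on the graph.

**Definition 3.** Let $\Gamma,s\ge1$. A source is *$(\Gamma,s)$-mixing* if there are numbers $\mu_c\ge0$ with $\sum_c\mu_c^2=\Gamma^2$ such that the operators $Z_c\varphi=S_c\varphi-\mu_c\mathbb E\varphi$ satisfy the following for all $w\in\mathbb R^K$:

- (M1) $\|\sum_cw_cZ_c\varphi\|_2\le s|w|\,\|\varphi\|_2$ for each scalar function $\varphi$;
- (M2) $\|\sum_cw_cZ_c\mathbf x[i]\|_4\le s|w|$ for each $i\le\delta$; and
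- (M3) $|\mathbb E\mathbf x|\ge1/s$.

It is *regular* if, in addition, $Z_c1=0$ for each $c$ and (M1) also holds for $\|\cdot\|_4$.

For a finite graph, (M1) bounds the spectral norm of the centred adjacency tensor. In Section 4, $\Gamma$ will be of order $\sqrt K$ and $s$ will be much smaller.

Fix a $(\Gamma,s)$-mixing source for the rest of this section. We split each layer into a constant part and a remainder:

$$\mathbf f_\ell=\mathbf b_\ell+\bar{\mathbf B}_\ell\mathbb E\mathbf h_{\ell-1}+W_\ell\mathbf h_{\ell-1},\quad\text{where}\quad \bar{\mathbf B}_\ell=\sum_c\mu_c\mathbf B^c_\ell,\quad W_\ell\varphi=\mathbf A_\ell\varphi+\sum_c\mathbf B^c_\ell Z_c\varphi.\tag{4}$$

**Lemma 4.** *Let $\varphi$ be a vector-valued function.*

1. *If $|\theta|\le\rho$, then $\|W_\ell\varphi\|\le2s\rho\|\varphi\|$ and $|\bar{\mathbf B}_\ell|\le\Gamma\rho$.*
2. *Suppose that $\mathbf m=\mathbb E\varphi\ne\mathbf 0$. For each vector $\mathbf u$, the matrices $\hat{\mathbf B}^c=\mu_c\mathbf u\mathbf m^\top/(\Gamma|\mathbf m|)^2$ satisfy*

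$$|\hat{\mathbf B}|=\frac{|\mathbf u|}{\Gamma|\mathbf m|},\qquad\Bigl\|\sum_c\hat{\mathbf B}^cS_c\varphi-\mathbf u\Bigr\|\le\frac{s|\mathbf u|\,\|\varphi\|}{\Gamma|\mathbf m|}.$$

*Proof.* Consider any tuple $\mathbf B=(\mathbf B^c)_c$. By (M1), channel $i$ of $\sum_c\mathbf B^cZ_c\varphi$ has norm at most $s\sum_j(\sum_c\mathbf B^c[i,j]^2)^{1/2}\|\varphi[j]\|_2$. Applying Cauchy–Schwarz in $j$ and summing squares over $i$ gives $\|\sum_c\mathbf B^cZ_c\varphi\|\le s|\mathbf B|\,\|\varphi\|$. This yields the bound on $W_\ell$, and Cauchy–Schwarz in $c$ yields the bound on $\bar{\mathbf B}_\ell$. For the second claim, $\sum_c\mu_c\hat{\mathbf B}^c\mathbf m=\mathbf u$, so the error equals $\sum_c\hat{\mathbf B}^cZ_c\varphi$. ∎

### 3.3 Gradient Flow

By Lemma 4, a change of the biases can be imitated by a much smaller change of the edge weights. One therefore expects the biases to receive a tiny share of the gradient. That uncentred inputs create such a dominant direction is a classical observation (LeCun, Kanter, and Solla 1991).

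There are two obstacles to using it here. The first is that the error of the imitation is amplified by a factor of up to $\Gamma$ in each later layer. We overcome this by noting that the amplified part is constant across entities, and so is itself a change of a bias. Let

$$\nu(\theta)=\max_{0\le\ell<L}\frac{\max(1,\|\mathbf h_\ell\|)}{|\mathbb E\mathbf h_\ell|}\ \in[1,\infty].$$

**Lemma 5.** *Let $\rho\ge\max(1,|\theta|)$ and $\nu=\nu(\theta)<\infty$. The bias part $g_{\mathbf b}$ of any gradient $g$ satisfies $|g_{\mathbf b}|\le(4s\rho\nu)^L(\sqrt\delta+|g|)/\Gamma$.*

*Proof.* Let $g_\ell$ be the part of $g$ for $\mathbf b_\ell$, so that $\Phi_\ell(\mathbf u)=\langle g_\ell,\mathbf u\rangle$ for constant $\mathbf u$. Let $N_\ell$ be the operator norm of $\Phi_\ell$ with respect to $\|\cdot\|$. Then $N_L\le\sqrt\delta$.

For a unit vector $\mathbf u$, take $\hat{\mathbf B}$ from Lemma 4(2) with $\varphi=\mathbf h_{\ell-1}$. By (1), $|\Phi_\ell(\sum_c\hat{\mathbf B}^cS_c\mathbf h_{\ell-1})|\le|g|\,|\hat{\mathbf B}|\le\nu|g|/\Gamma$. The argument of $\Phi_\ell$ here is within $s\nu/\Gamma$ of $\mathbf u$. Hence

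$$|g_\ell|\le s\nu\,(N_\ell+|g|)/\Gamma.\tag{5}$$

Splitting the definition of $\Phi_{\ell-1}$ as in (4) gives

$$\Phi_{\ell-1}(\varphi)=\Phi_\ell\bigl(W_\ell(\sigma_{\ell-1}\varphi)\bigr)+\bigl\langle g_\ell,\bar{\mathbf B}_\ell\,\mathbb E(\sigma_{\ell-1}\varphi)\bigr\rangle.$$

By Lemma 4(1) and (5),

$$N_{\ell-1}\le2s\rho N_\ell+\Gamma\rho|g_\ell|\le3s\rho\nu(N_\ell+|g|).$$

Downward induction gives $N_\ell+|g|\le(4s\rho\nu)^{L-\ell}(\sqrt\delta+|g|)$. Substituting into (5) and summing over $\ell$ proves the claim. ∎

The second obstacle is that $\nu$ could be large, for instance because a hidden layer is rarely active. The next lemma rules this out, at every width, as soon as the network outperforms constant outputs.

**Lemma 6.** *Suppose that $L=2$ or that the source is regular. Let $\rho\ge\max(1,|\theta|)$ and $\zeta\in(0,1]$. If $\mathcal L(\theta)\le\mathcal L_0-\zeta$, then $\nu(\theta)\le X^3$, where $X=\delta(4s\rho)^L/\zeta$.*

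*Proof.* The term for $\ell=0$ is at most $s\sqrt\delta$ by (M3). For $1\le\ell<L$, put $H_\ell=\|\mathbf h_\ell\|$ and $M_\ell=|\mathbb E\mathbf h_\ell|\le H_\ell$.

We first bound $H_\ell$ from below. Let $V(\varphi)$ be the distance in $\|\cdot\|$ from $\varphi$ to the constant functions. The Lipschitz property of the loss gives $V(\mathbf f)\ge\zeta/\sqrt\delta$, and (4) gives $V(\mathbf f)\le2s\rho H_{L-1}$. If the source is regular, then $W_\ell$ maps constants to constants, so $V(\mathbf f_\ell)\le2s\rho V(\mathbf h_{\ell-1})$ for all $\ell$. Also $V(\mathbf h_\ell)\le\min(V(\mathbf f_\ell),H_\ell)$, as ReLU is 1-Lipschitz. Under either hypothesis, therefore,

$$H_\ell\ge\frac{\zeta}{\sqrt\delta\,(2s\rho)^{L-\ell}}\ge\frac1X.\tag{6}$$

We next bound fourth moments. Define the norm $\|\varphi\|_*=(\sum_j\|\varphi[j]\|_4^2)^{1/2}$, and let $Q_\ell=\|\mathbf h_\ell-\mathbb E\mathbf h_\ell\|_*$. For every constant $\mathbf u$,

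$$Q_\ell\le2\|\mathbf h_\ell-\mathrm{ReLU}(\mathbf u)\|_*\le2\|\mathbf f_\ell-\mathbf u\|_*.$$

The proof of Lemma 4(1), with (M2) in place of (M1), gives $\|W_1\mathbf x\|_*\le2s\rho\sqrt\delta$. Thus $Q_1\le4s\rho\sqrt\delta$. For a regular source, the same proof gives $\|W_\ell\varphi\|_*\le2s\rho\|\varphi\|_*$, and so $Q_\ell\le4s\rho Q_{\ell-1}$. Under either hypothesis $Q_\ell\le\sqrt\delta(4s\rho)^\ell$, which is at most $XH_\ell/2$ by (6). It follows that $\|\mathbf h_\ell\|_*\le M_\ell+Q_\ell\le XH_\ell$.

Finally, each channel $h$ of $\mathbf h_\ell$ is non-negative, so Hölder's inequality gives $\|h\|_2^2\le(\mathbb Eh)^{2/3}\|h\|_4^{4/3}$. Summing over channels and applying Hölder's inequality again gives

$$H_\ell^3\le M_\ell\|\mathbf h_\ell\|_*^2\le M_\ell X^2H_\ell^2.$$

Hence $H_\ell/M_\ell\le X^2$, and $1/M_\ell\le X^3$ by (6). ∎

We can now bound the biases along an entire training run.

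**Theorem 7.** *Suppose that $L=2$ or that the source is regular, and let $\theta(t)$ be a gradient flow.*

1. *Let $\lambda,\zeta\in(0,1]$ and $J(\theta(t_0))\le\mathcal L_0-\zeta$. Then, for all $t\ge t_0$,*
$$\beta(\theta(t))\le\Bigl(\frac2\lambda\Bigr)^Ce^{-\lambda(t-t_0)}+\frac1\Gamma\Bigl(\frac{2s}{\lambda\zeta}\Bigr)^C.$$
2. *Let $\lambda=0$ and $T\ge1$. Suppose that $\mathbf b(0)=\mathbf 0$, $|\theta(0)|\le\sqrt T$, and $\mathcal L(\theta(0))\le\mathcal L_0$. Then $\beta(\theta(t))\le(2sT)^C\,\Gamma^{-1/C}$ for all $t\le T$.*

*Proof.* By Lemmas 5 and 6, there is a constant $C_1=C_1(L,\delta)$ such that, whenever $\rho\ge\max(1,|\theta|)$ and $\mathcal L(\theta)\le\mathcal L_0-\zeta$,

$$|g_{\mathbf b}|\le\varepsilon(1+|g|),\qquad\text{where }\varepsilon=(2s\rho/\zeta)^{C_1}/\Gamma.\tag{7}$$

For the first claim, (2) shows that $J\le\mathcal L_0-\zeta\le\delta$ from time $t_0$ on, and that $\int_{t_0}^\infty|\dot\theta|^2\le\delta$. So (7) applies at all these times with $\rho=\sqrt{2\delta/\lambda}$. Moreover, $\dot{\mathbf b}=-\lambda\mathbf b-g_{\mathbf b}$ and $|g|\le|\dot\theta|+\lambda\rho$. Solving for $\mathbf b$ and using Cauchy–Schwarz,

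$$\begin{aligned}|\mathbf b(t)|&\le\rho e^{-\lambda(t-t_0)}+\varepsilon\int_{t_0}^te^{-\lambda(t-t')}\bigl(1+\lambda\rho+|\dot\theta(t')|\bigr)\,dt'\\&\le\rho e^{-\lambda(t-t_0)}+\varepsilon\bigl(1/\lambda+\rho+\sqrt{\delta/\lambda}\bigr).\end{aligned}$$

Multiplying by $L\rho^{L-1}$ gives the claim.

For the second claim, (2) gives $\int_0^T|\dot\theta|\le\sqrt{\delta T}$, so $|\theta(t)|\le\rho:=2\sqrt{\delta T}$ on $[0,T]$. Choose $\zeta=\Gamma^{-1/(C_1+1)}$, so that $\varepsilon=(2s\rho)^{C_1}\zeta$. Let $t_0$ be the first time in $[0,T]$ at which $\mathcal L\le\mathcal L_0-\zeta$, or $T$ if there is none.

On $[0,t_0]$ the loss falls by at most $\zeta$, so by (2) the parameters move by at most $\sqrt{T\zeta}$. After $t_0$, inequality (7) applies with $|g|=|\dot\theta|$. Thus, for all $t\le T$,

$$|\mathbf b(t)|\le\sqrt{T\zeta}+(2s\rho)^{C_1}\zeta\,(T+\sqrt{\delta T}).$$

Multiplying by $L\rho^{L-1}$ completes the proof. ∎

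### 3.4 Optimal Networks

We now show that a better optimiser would not help. The result holds at every depth and needs no regularity. Like Haeffele and Vidal (2017), we test optimality by activating unused channels. We use them to move the biases onto the edges, where they cost almost nothing.

**Definition 8.** A hidden channel is *idle* if its bias and all weights into and out of it are zero. A network $\theta$ is *$\varepsilon$-optimal* if no network with one more channel in each hidden layer has objective below $J(\theta)-\varepsilon$.

For $\lambda>0$, the minimum of $J$ over networks of a given hidden width exists, lies in $[0,\delta]$, and does not increase with the width. Hence, for $\varepsilon>0$, global minimisers are $\varepsilon$-optimal at all but at most $\delta/\varepsilon$ widths.

**Theorem 9.** *Let $\lambda\in(0,1]$ and $J(\theta)\le\delta$. If $\theta$ is $\varepsilon$-optimal, then*

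$$\beta(\theta)^2\le(2/\lambda)^C\varepsilon+(2s/\lambda)^C/\Gamma.$$

*The same holds with $\varepsilon=0$ if $\theta$ is a local minimiser of $J$ with an idle channel in each hidden layer.*

*Proof.* In the first case, add an idle channel to each hidden layer. In both cases, fix one such channel per hidden layer. Put $\rho=\sqrt{2\delta/\lambda}\ge|\theta|$ and $Y=\sqrt\delta\,s(4s\rho)^L$.

For $t\in(0,1]$, we construct a network $\theta_t$ layer by layer. Multiply all biases by $1-t$. Then give each of the fixed idle channels the bias $\kappa=\sqrt{t/\Gamma}$, so that it outputs the constant $\kappa$. Let $\mathbf d_\ell$ be the change in $\mathbf h_\ell$ on the other channels, with $\mathbf d_0=\mathbf 0$, and let $\mathbf d_L$ be the change in $\mathbf f$. Once layer $\ell-1$ is constructed, put

$$\mathbf u_\ell=t\,\mathbf b_\ell-\bar{\mathbf B}_\ell\,\mathbb E\mathbf d_{\ell-1},$$

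where $\mathbf b_\ell$ and $\bar{\mathbf B}_\ell$, like $W_\ell$ below, refer to $\theta$. Add to $\mathbf B_\ell$ the matrices of Lemma 4(2) for $\mathbf u=\mathbf u_\ell$. For $\ell=1$, take $\varphi=\mathbf x$. For $\ell\ge2$, take the scalar function $\varphi=\kappa$, and place the result in the column of the constant channel. Since $\mathbf u_\ell$ vanishes on idle channels, these channels remain constant.

*The output changes little.* By (4) and the choice of $\mathbf u_\ell$, the change in $\mathbf f_\ell$ on the other channels is $W_\ell\mathbf d_{\ell-1}$ plus the error in Lemma 4(2). Also $|\mathbf u_\ell|\le t\rho+\Gamma\rho\|\mathbf d_{\ell-1}\|$. Thus $\|\mathbf d_1\|\le\sqrt\delta s^2\rho t/\Gamma$ and, for $\ell\ge2$,

$$\|\mathbf d_\ell\|\le2s\rho\|\mathbf d_{\ell-1}\|+s|\mathbf u_\ell|/\Gamma\le3s\rho\|\mathbf d_{\ell-1}\|+s\rho t/\Gamma.$$

By induction, $\|\mathbf d_\ell\|\le\sqrt\delta s(4s\rho)^\ell t/\Gamma$ and $|\mathbf u_\ell|\le Yt$. The loss therefore increases by at most $\sqrt\delta\,Yt/\Gamma$.

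*The cost of the biases is saved.* Shrinking the biases lowers $|\theta|^2$ by at least $t|\mathbf b|^2$. The addition to $\mathbf B_1$ has norm at most $s\rho t/\Gamma$, so it raises $|\theta|^2$ by at most $3s^2\rho^2t/\Gamma\le Y^2t/\Gamma$. Each constant channel, with its outgoing weights, costs

$$\kappa^2+\frac{|\mathbf u_\ell|^2}{(\Gamma\kappa)^2}\le\frac{2Y^2t}\Gamma.$$

Adding these contributions gives

$$J(\theta_t)\le J(\theta)-t\Bigl(\frac\lambda2|\mathbf b|^2-\frac{2LY^2}\Gamma\Bigr).$$

If $\theta$ is $\varepsilon$-optimal, taking $t=1$ shows that the bracket is at most $\varepsilon$. If $\theta$ is a local minimiser, the bracket is at most 0, since $|\theta_t-\theta|=O(\sqrt t)$. The claim follows from $\beta(\theta)\le L\rho^{L-1}|\mathbf b|$. ∎

## 4 Learning from Random Knowledge Graphs

We apply these results to data labelled, without noise, by a program that the network can represent.

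### 4.1 Datasets

We consider the two tree sources and the *random KG* on $n$ constants. The latter contains each unary fact with probability $q$ and each binary fact with probability $\mu/n$, independently. For the random KG we assume $n^\alpha\le K\le n^{1/5}$, for some fixed $\alpha>0$. In all cases $\mu$, $q$ and $\delta$ are fixed, so each relation is sparse, while $K$ grows. The following proposition is proved in Appendix A.

**Proposition 10.** *Let $\Gamma=\mu\sqrt K\ge1$. Both tree sources are $(\Gamma,s)$-mixing with $s$ independent of $K$, and the fixed-degree source is regular. With probability tending to 1, the random KG is $(\Gamma,s)$-mixing with $s=O(\ln^{5/2}n)$.*

The labels come from a fixed program $\mathcal P$ without constants or inequalities: $\mathbf y(v)[p]=1$ exactly when $\mathcal P$ derives $U_p(v)$ in one step. Each rule body is a tree, directed away from the head variable, that contains at least one unary atom. Each $U_p$ occurs in some head, which can be arranged by adding the rules $U_p(x)\to U_p(x)$. The weights $\boldsymbol\omega$ are bounded below by a constant $\omega_0>0$. This allows both uniform and class-balanced weights.

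We assume that $\mathcal P$ is represented by an $L$-layer network $\theta^*$, whose outputs are at least 1 on derived facts and at most $-1$ on all others, and which uses only the colours of $\mathcal P$. Such a network exists for all large $L$, by the construction of Barceló et al. (2020): conjunctions and existential quantifiers can be evaluated using $\min(1,z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$ for $z\ge0$. Two layers suffice for programs whose bodies have the forms

$$U_i(x),\qquad R^c(x,y)\wedge U_i(y),\qquad R^c(x,y)\wedge R^{c'}(y,z)\wedge U_i(z),$$

since the network can count the matches and output twice their number minus one.

In the Poisson source, every neighbourhood of depth $L$ has positive probability. A network with no error on this source is therefore equivalent to $\mathcal P$, so the data leave no ambiguity about the rules.

### 4.2 Results

**Theorem 11.** *There are constants $\eta,\gamma,C_0>0$, independent of $K$, $n$ and the hidden widths, such that the following claims hold for all large $K$. They hold on both tree sources and, with probability tending to 1, on the random KG. In claims 1–3, $\lambda$ is any number in $[K^{-\gamma},1]$.*

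1. *Some network equivalent to $\mathcal P$ has $J\le C_0\lambda\ln^2(2/\lambda)$.*
2. *Let $J(\theta)\le\eta$. If $\theta$ is $(\lambda/2)^{C_0}$-optimal, or is a local minimiser with an idle channel in each hidden layer, then $\theta$ has no sound feedback-free rule.*

*Suppose further that $L=2$ or that the source is the fixed-degree source.*

3. *If a gradient flow satisfies $J(\theta(t_0))\le\eta$, then $\theta(t)$ has no sound feedback-free rule at any time $t\ge t_0+C_0\lambda^{-1}\ln(2/\lambda)$. In particular, no stationary network with $J\le\eta$ has such a rule.*
4. *Let $\lambda=0$, and let a gradient flow start with zero biases, norm at most $K^{\gamma/2}$, and loss at most $\mathcal L_0$. At no time $t\le K^\gamma$ does $\theta(t)$ have both loss at most $\eta$ and a sound feedback-free rule.*

*Proof.* For claim 1, multiply the last layer of $\theta^*$ by $\ln(2/\lambda)$. The result is equivalent to $\mathcal P$, has loss at most $\delta\lambda$, and has squared norm $O(\ln^2(2/\lambda))$.

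For the other claims, we first show that there is a constant $\pi\in(0,1]$ such that, in each channel, the positive entities and the blank negative entities both have total weight at least $\pi$.

Let $d$ be the greatest height of a rule body in $\mathcal P$. An entity is blank and negative if all vertices reachable from it in at most $d$ steps along colours of $\mathcal P$ are blank. In a tree source, this event has positive probability independent of $K$, as does the event that a given body matches at the root. In the random KG, the depth-$d$ neighbourhoods of two distinct vertices, restricted to the colours of $\mathcal P$, converge in distribution to independent Poisson trees. By Chebyshev's inequality, the frequencies of these events converge in probability to their Poisson values. Multiplying by $\omega_0$ gives $\pi$.

Since $\ln(1+e^z)+\ln(1+e^{-z})\ge1$, we have $\mathcal L_0\ge\pi$. Put $\eta=\pi/4$ and $\zeta=\pi/2$, so that $\eta\le\mathcal L_0-\zeta$.

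Suppose that $\beta(\theta)\le1$ and that some feedback-free rule with head predicate $U_p$ is sound. By Lemma 2, $\mathbf f(v)[p]\ge-1$ for every blank $v$, and hence

$$\mathcal L(\theta)\ge\pi\ln(1+e^{-1})>\eta.$$

It thus suffices to show that $\beta\le1$ in each of claims 2–4.

By Proposition 10, $\Gamma=\mu\sqrt K$ and $s=K^{o(1)}$. Let $C\geq 1$ be large enough for Theorems 7 and 9, and choose $\gamma<1/(2C^2)$ and $T=K^\gamma$. Then all terms involving $\Gamma$ in these theorems tend to 0, uniformly in $\lambda\ge K^{-\gamma}$. The remaining terms are $(2/\lambda)^C\varepsilon$ in claim 2 and $(2/\lambda)^Ce^{-\lambda(t-t_0)}$ in claim 3. Both are at most $1/2$ if $C_0\ge C+1$. Theorem 9 now gives claim 2, and Theorem 7 gives claims 3 and 4. ∎

Claim 1 shows that, for small $\lambda$, the other claims concern highly accurate networks. Indeed, the fraction of misclassified entities is at most $J/(\omega_0\ln2)$. At all sufficiently large widths, every global minimiser therefore has error $O(\lambda\ln^2(2/\lambda))$ and no sound feedback-free rule.

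In the setting of claim 3, we can also start training from the network of claim 1, for which all of $\mathcal P$ is sound. By (2), its error stays $O(\lambda\ln^2(2/\lambda))$ forever. Yet after time $C_0\lambda^{-1}\ln(2/\lambda)$, no rule of $\mathcal P$ is ever sound again, and neither is any other acyclic rule.

The condition on the initial loss in claim 4 holds, for example, if the classes are balanced and the last layer is initialised to zero.

For two layers, we can also exclude rules that contain self-loops.

**Proposition 12.** *Let $L=2$, consider the Poisson source, and fix $m\in\mathbb N$. With constants depending on $m$, Theorem 11 remains true if "feedback-free rule" is replaced by "rule with at most $m$ self-loop atoms on its head term". In particular, it covers all rules with at most $m$ body atoms.*

*Proof.* Increasing $C_0$ and $K$ in the previous proof gives $\beta(\theta)\le1/(m+1)$. Consider a rule with head predicate $U_p$, and let $\Lambda$ be the set of colours of its self-loops on the head term.

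Let $E$ be the event that an entity is blank and has no successors whose colour is in $\Lambda$ or occurs in $\mathcal P$. Let $E'$ be the same event, except that the entity has exactly one $c$-successor for each $c\in\Lambda$, and that successor satisfies $E$. All entities in $E'$ are negative, and $\Pr(E')\ge\pi_m$ for a constant $\pi_m>0$ independent of $\Lambda$ and $K$.

Blank successors do not affect $\mathbf h_1$. By independence,

$$\mathbb E[\mathbf f\mid E']=\mathbb E[\mathbf f'\mid E],\qquad\text{where }\mathbf f'=\mathbf f+\sum_{c\in\Lambda}\mathbf B_2^c\mathbf h_1.$$

If $\mathcal L(\theta)\le\eta\le\omega_0\pi_m/4$, then Jensen's inequality gives $\mathbb E[\mathbf f[p]\mid E']<-1$. Hence some blank $v$ has $\mathbf f'(v)[p]<-1$.

Construct $D_k$ from $v$ as in Lemma 2. Among the successors of $a$ in $D_0$, only $a$ itself has a value of $\mathbf h_1$ that depends on $k$. Therefore

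$$\frac{\mathbf f(a)}k\ \longrightarrow\ \Bigl(\mathbf A_2+\sum_{c\in\Lambda}\mathbf B^c_2\Bigr)\mathrm{ReLU}(\mathbf z_1(v))+\mathbf z_2(v).$$

This limit differs from $\mathbf f'(v)$ by at most $|\mathbf b_2|+(m+1)|\theta|\,|\mathbf b_1|\le(m+1)\beta(\theta)\le1$. Its $p$-th channel is thus negative, and the rule is unsound. ∎

### 4.3 A Variation of the Objective

One might suspect that no regularised network is ever exactly sound. This is not so. For hierarchy rules, exempting the biases from weight decay reverses the conclusion about minimisers.

**Proposition 13.** *Consider a tree source. Suppose that the bodies of $\mathcal P$ contain only unary atoms, that $\boldsymbol\omega(v)$ depends only on $\mathbf x(v)$, and that the hidden widths are at least those of $\theta^*$. For all sufficiently small $\lambda>0$, independently of $K$, the objective $J'=J-\frac\lambda2|\mathbf b|^2$ has a minimiser, and every minimiser is equivalent to $\mathcal P$.*

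*Proof.* In (3), the messages $\mathbf z(v)$ are independent of $\mathbf x(v)$, which determines the labels and weights. Hence $\mathcal L(\theta)$ is the average, over $\mathbf z$, of the losses of the networks with the same matrices $\mathbf A_\ell$, biases $\mathbf b+\mathbf z$, and all $\mathbf B^c_\ell=\mathbf 0$. One of these has loss at most $\mathcal L(\theta)$. Its penalty is strictly smaller unless all $\mathbf B_\ell^c$ were already zero. We may thus restrict attention to networks that depend only on $\mathbf x(v)$.

In a minimising sequence of such networks, the matrices are bounded. If a hidden channel of $\mathbf f_\ell$ has the same strict sign on all $2^\delta$ inputs, shift its bias until its value nearest to zero becomes zero, and compensate in the next layer's bias. Doing so layer by layer makes the hidden biases bounded. The output biases are then bounded too, since both classes have positive weight. So a minimiser exists.

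Its loss is $O(\lambda\ln^2(2/\lambda))$, by comparison with the network in Theorem 11(1). Misclassifying any input costs at least $\omega_0\min(q,1-q)^\delta\ln2$. For small $\lambda$, a minimiser therefore classifies every input correctly. ∎

## 5 Conclusion

We have shown that, on random KGs with many relations, accurate R-GCNs lack sound rules as a consequence of training. More data, greater width, exact optimisation, and even initialisation at the correct program do not prevent this. Neighbourhood sums take over the role of the biases, after which additional facts can overturn the network's predictions.

Our results have several limitations. They are asymptotic in the number of relations, with small exponents, so they give no numerical guarantee for existing benchmarks. They concern the canonical encoding, for which Morris et al. (2024) state their certificates, rather than the pair encoding of their link prediction experiments. Beyond two layers, our results on gradient flow require a regular source. Without weight decay, they cover a bounded time interval, and we do not prove that the loss becomes small within it. Finally, rules with short cycles through the head are covered only by Proposition 12.

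Natural next steps are to treat KGs with typed entities and the trajectories of adaptive optimisers. It would also be useful to find a training objective for which Proposition 13 extends to all tree-like programs and to finite samples.

## A Full Proofs

### Proposition 10

We take $\mu_c=\mu$ for every colour. Implicit constants may depend on $\mu$, $q$ and $\delta$. For independent centred random variables $\xi_c$, expanding the fourth power gives

$$\mathrm E\Bigl(\sum_cw_c\xi_c\Bigr)^4\le3|w|^4\max_c\mathrm E\,\xi_c^4.\tag{8}$$

**Tree sources.** The variables $Z_c\varphi$ are independent and centred. Their variance is $\mu\,\mathbb E\varphi^2$ in the Poisson source and $\mu\operatorname{Var}\varphi$ in the fixed-degree source. This gives (M1).

In the Poisson source, $Z_c\mathbf x[i]$ is a centred Poisson variable with parameter $\mu q$, so (8) gives (M2). In the fixed-degree source, $Z_c1=0$ and $\|Z_c\varphi\|_4\le2\mu\|\varphi\|_4$, so (8) gives both (M2) and regularity. Finally, $|\mathbb E\mathbf x|\ge q$ gives (M3).

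**The random KG: (M2) and (M3).** Condition (M3) follows from the law of large numbers. For (M2), fix $i$ and condition on the unary facts. The vectors $\xi(v)=(Z_c\mathbf x[i](v))_c$ are independent and identically distributed over $v$. Their coordinates are independent centred binomial variables with bounded moments.

Consider the empirical tensor $\frac1n\sum_v\xi(v)^{\otimes4}$. The expected squared Euclidean distance from its mean is at most

$$\mathrm E|\xi(v)|^8/n=O(K^4/n)=o(1).$$

With probability tending to 1, this distance is therefore at most 1. Taking inner products with $w^{\otimes4}$ and using (8) gives $\frac1n\sum_v\langle w,\xi(v)\rangle^4=O(|w|^4)$ for all $w$ simultaneously. This is (M2).

**The random KG: (M1).** We reduce the spectral norm to a discrepancy bound, in the spirit of Bilu and Linial (2006). Let $G[c,v,u]$ be the indicator of the fact $R^c(v,u)$, minus $\mu/n$. We must show that the trilinear form of $G$ is $O(\ln^{5/2}n)$ on Euclidean unit vectors.

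We first claim that, with probability tending to 1, the sum of $G$ over every product of three index sets, of sizes $i\le j\le k$ in some order, has absolute value $O(\ln n)\sqrt{ijk}$.

Suppose that $k\le ij$. The sum has variance at most $ijk\mu/n\le ij\mu$. Put $u=5k\ln(n+1)$. By Bernstein's inequality, the absolute value of the sum exceeds $\sqrt{2ij\mu u}+u$ with probability at most $2e^{-u}$. At most $(n+1)^{3k}$ products have largest side $k$, so a union bound over all of them, and over $k$, gives failure probability $o(1)$. The required bound follows from $k\le\sqrt{ijk}$.

Suppose that $k>ij$. Fixing two of the three indices defines a line of the tensor, and there are at most $3n^2$ lines. Each contains at least $\ln n$ facts with probability at most $(e\mu/\ln n)^{\ln n}=o(n^{-2})$. So, with probability tending to 1, none does. The product is covered by $ij$ lines, so its sum has absolute value at most $ij(\ln n+\mu)$. As $ij\le\sqrt{ijk}$, this proves the claim.

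Now let $z_1\ge\dots\ge z_N\ge z_{N+1}=0$ have Euclidean norm at most 1, with $N\le n$. The vector $z$ is the combination of the indicators of the sets $\{1,\dots,i\}$ with coefficients $z_i-z_{i+1}$, and

$$\sum_i(z_i-z_{i+1})\sqrt i=\sum_iz_i(\sqrt i-\sqrt{i-1})\le\sqrt{1+\ln n}.$$

Treating positive and negative parts separately, every unit vector of dimension at most $n$ is a combination $\sum_Ia_I\mathbf 1_I$ with $\sum_I|a_I|\sqrt{|I|}\le2\sqrt{1+\ln n}$. Expanding all three arguments in this way and applying the claim bounds the trilinear form by $O(\ln^{5/2}n)$. ∎
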